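# How Many Moments Can Attention Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the measure-theoretic model of Vuckovic, Baratin and Tachet des Combes, attention ends with a moment projection: the attended distribution is replaced by a member of a finite-dimensional family with the same prescribed moments. The model allows any moments, but its Lipschitz estimates cover only the mean. We determine how far these estimates extend, over all choices of the family. For inputs in the unit ball of $\mathbb R^d$ and outputs in the ball of radius $R\ge2$, the optimal 1-Wasserstein Lipschitz constant for keeping the covariance is $\Theta(1+\sqrt d/R)$. Third moments have a threshold: no projection is even continuous when $R<\sqrt{(d+1)/2}$, while a dimension-free constant is attained once $R\ge C\sqrt d\log(2d)$. No Lipschitz projection keeps fourth moments, whatever the radius and whatever finite set of features it reads.

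## 1 Introduction

An attention head forms a probability distribution over its values and reports the mean. Vuckovic et al. (2020) treat this last step as one instance of a *moment projection* $\Pi$. A feature map $F$ specifies which moments survive, and a family $\{\nu_f\}$ with $\nu_f(F)=f$ specifies how they are stored. Standard attention keeps the mean and stores it in a Dirac mass. Their Section 4.2 also considers richer choices, such as Gaussians that keep second moments.

Their regularity theory rests on the Lipschitz constant $\tau(\Pi)$ in the 1-Wasserstein distance, which they bound only for Dirac masses. Their results on mis-specified inputs and on infinite depth inherit this restriction. We ask whether a better family would allow these results to hold while more of the attended distribution is retained.

**Objective and Contributions.** Let $\tau_k(d,R)$ be the best Lipschitz constant of a moment projection that keeps the moments of degree at most $k$, with inputs in the unit ball of $\mathbb R^d$ and outputs in the ball of radius $R$. The value $\tau_1=1$ is elementary. We prove the following.

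1. **Two moments.** $\tau_2(d,R)=\Theta(1+\sqrt d/R)$ for $R\ge2$. Gaussians are not Lipschitz, and the upper bound needs a new family.
2. **Three moments.** $\tau_3(d,R)=\infty$ for $d\ge3$ and $R<\sqrt{(d+1)/2}$, whereas $\tau_3(d,R)\le1+C\sqrt d/R$ for $R\ge C\sqrt d\log(2d)$.
3. **Four moments.** $\tau_k(d,R)=\infty$ for all $k\ge4$, even if $R=\infty$.
4. **Arbitrary features.** If the projection may read any $l$ features, four moments remain impossible, and two moments still cost $\Omega(R^{-1}\sqrt{d/\log(2l)})$. At bounded radius, a dimension-free constant therefore needs $e^{\Omega(d)}$ features.

Sections 2 and 3 set up the problem. Section 4 gives two properties shared by all Lipschitz moment projections, and Section 5 contains the main results. Section 6 transfers them to attention, and Section 7 discusses earlier work. The longer proofs are in the appendices.

## 2 Preliminaries

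### 2.1 Measures and Distances

We write $|x|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ in $\mathbb R^d$, $B=B_1$ and $B_\infty=\mathbb R^d$. The probability measures on $E$ form $\mathcal P(E)$, and $\mu(f)=\int f\,d\mu$. The space of finite signed measures on $B$ with total mass zero is $\mathcal M$. For a signed measure with finite first moment, set
$$\|\gamma\|=\sup\{\gamma(f): f\text{ is 1-Lipschitz},\ f(0)=0\}.$$
By Kantorovich duality, $W_1(\mu,\nu)=\|\mu-\nu\|$. The **contraction coefficient** $\tau(\Phi)$ of a map between probability measures is its Lipschitz constant for $W_1$.

The symbols $\|\cdot\|_F$ and $\|\cdot\|_{op}$ denote the Frobenius and operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 The Attention Kernel

For a positive function $g$, let $\Psi_g(\mu)=g\mu/\mu(g)$. Given an interaction potential $G>0$ and a lookup kernel $L(x,\cdot)=\delta_{\ell(x)}$, the attention kernel of Vuckovic et al. (2020) is
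$$\mathbf A_\mu(q,\cdot)=\Pi\big[\Psi_{G(q,\cdot)}(\mu)L\big].$$
Self-attention is the map $\mathbf A:\mu\mapsto\mu\mathbf A_\mu$.

## 3 Modelling Higher Moments

The projection is applied only to measures supported on the range of $\ell$. We take the representation space to be a ball, and this range to be a concentric ball that is $R$ times smaller. Rescaling gives the following definition.

**Definition 1 (Projection of Order $k$).** Let $F:B\to\mathbb R^l$ be bounded and measurable, $k\ge1$ and $1\le R\le\infty$. A **projection** with features $F$, order $k$ and radius $R$ is a map $\Pi:\mathcal P(B)\to\mathcal P(B_R)$ such that

- $\Pi\mu$ depends only on $\mu(F)$;
- $(\Pi\mu)(P)=\mu(P)$ for every polynomial $P$ of degree at most $k$.

It is **polynomial** if $F$ lists the monomials of degree at most $k$. We let $\tau_k(d,R)$ be the infimum of $\tau(\Pi)$ over polynomial projections.

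Polynomial projections are exactly the moment projections of Vuckovic et al. for these monomials and $E=B_R$, restricted to $\mathcal P(B)$. For larger feature maps, our definition does not require the extra features to be preserved. This only strengthens the lower bounds.

**The Mean.** Linear test functions give $|\mu(x)-\nu(x)|\le W_1(\mu,\nu)$. Hence the Dirac projection is 1-Lipschitz. Applying the same inequality to $\Pi\delta_x$ and $\Pi\delta_y$ shows that every projection has $\tau(\Pi)\ge1$.

**Why Gaussians Fail.** The measure $(1-s)\delta_0+\frac s2(\delta_1+\delta_{-1})$ is at distance $s$ from $\delta_0$. The Gaussian with the same mean and variance is at distance $\sqrt{2s/\pi}$ from $\delta_0$.

**The Ground Metric.** Vuckovic et al. define $W_1$ with the $\ell_1$ cost. This choice does not affect whether $\tau$ is finite, and changes its value by at most a factor $\sqrt d$. We prove the lower bound on $\tau_2$ for both costs.

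## 4 Structural Analysis of the Moment Projection

Throughout this section, $\Pi$ has features $F$ and $\tau=\tau(\Pi)<\infty$. On the finite-dimensional space $V=\{\gamma(F):\gamma\in\mathcal M\}$, define the seminorm
$$N(h)=\inf\{\|\gamma\|:\gamma\in\mathcal M,\ \gamma(F)=h\}.$$
The first lemma says that a change of features which is cheap at one input is cheap at every input.

**Lemma 2 (Transfer).** *For all $\mu,\mu'\in\mathcal P(B)$, we have $W_1(\Pi\mu,\Pi\mu')\le\tau N(\mu(F)-\mu'(F))$.*

*Proof.* Suppose $\gamma(F)=\mu(F)-\mu'(F)$, and write $\gamma=a(\pi_+-\pi_-)$ with $a\ge0$ and $\pi_\pm\in\mathcal P(B)$. For $0\le j\le n$, put
$$\mu_j^\pm=\frac{(1-j/n)\mu+(j/n)\mu'+(a/n)\pi_\pm}{1+a/n}.$$
Then $\mu_j^-(F)=\mu_{j+1}^+(F)$ and $W_1(\mu_j^+,\mu_j^-)\le\|\gamma\|/n$. Summing over $j<n$ gives $W_1(\Pi\mu_0^+,\Pi\mu_n^+)\le\tau\|\gamma\|$. As $n\to\infty$, $\mu_0^+\to\mu$ and $\mu_n^+\to\mu'$ in $W_1$. ∎

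**Lemma 3 (Linearization).** *Suppose $\Pi$ has order $k$ and radius $R<\infty$. There is a linear map $D$ from $\mathcal M$ to the signed measures of mass zero on $B_R$ such that:*

1. *$D\gamma$ depends only on $\gamma(F)$, so $D$ has rank at most $l$;*
2. *$\|D\gamma\|\le\tau\|\gamma\|$;*
3. *$(D\gamma)(P)=\gamma(P)$ for every polynomial $P$ of degree at most $k$.*

*Proof Sketch.* Average the derivative of $\Pi$ over the interior of the set of feature vectors. See Appendix A. ∎

## 5 Regularity of the Moment Projection

Both of our constructions put most of the mass at the mean and store the other moments in distant points of small mass. For $m\in B$, $r\ge1$ and a compactly supported positive measure $\alpha$ of mass at most 1, define the probability measure
$$\nu(m,\alpha)=\delta_m+r^{-2}\int(\delta_{m+ru}-\delta_m)\,\alpha(du).\tag{1}$$
If $\alpha(u)=0$, it has mean $m$, covariance $\alpha(uu^\top)$ and centred third moment $r\,\alpha(u^{\otimes3})$. When $f$ is 1-Lipschitz, $u\mapsto(f(m+ru)-f(m))/r$ is 1-Lipschitz and vanishes at 0. Translating first and then changing $\alpha$ therefore gives
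$$W_1(\nu(m,\alpha),\nu(\tilde m,\tilde\alpha))\le|m-\tilde m|+\|\alpha-\tilde\alpha\|/r.\tag{2}$$

For $x\sim\mu\in\mathcal P(B)$, write $m=\mathbb Ex$, $X=x-m$, $\Sigma=\mathbb EXX^\top$ and $T=\mathbb EX^{\otimes3}$. Then $|X|\le2$ and $\operatorname{tr}\Sigma\le1$. A tilde marks the same objects for a second input $\tilde\mu$. An optimal coupling has $\mathbb E|X-\tilde X|\le2W_1(\mu,\tilde\mu)$, so
$$\|\Sigma-\tilde\Sigma\|_F+\|T-\tilde T\|_F\le32\,W_1(\mu,\tilde\mu).\tag{3}$$

### 5.1 Two Moments

**Proposition 4.** *To every positive semidefinite $d\times d$ matrix $\Sigma$ one can assign a symmetric positive measure $\alpha_\Sigma$ on the unit sphere so that*
$$\alpha_\Sigma(uu^\top)=\Sigma,\qquad\|\alpha_\Sigma-\alpha_{\tilde\Sigma}\|\le C\sqrt d\,\|\Sigma-\tilde\Sigma\|_F.$$

*Proof Sketch.* We split the spectrum of $\Sigma$ into smooth bands and represent each band separately. An eigenvalue $\lambda$ is then carried by mass of order $\lambda$, instead of displacing the entire measure by $\sqrt\lambda$. See Appendix B. ∎

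**Proposition 5.** *For $2\le R<\infty$,*
$$\frac{\sqrt d}{4eR}\le\tau_2(d,R)\le1+\frac{C\sqrt d}{R}.$$
*The lower bound also holds for $1\le R<2$, and for the $\ell_1$ cost.*

*Proof.* For the upper bound, take $\Pi\mu=\nu(m,\alpha_\Sigma)$ with $r=R-1$. The mass of $\alpha_\Sigma$ is $\operatorname{tr}\Sigma\le1$, so (2), (3) and Proposition 4 apply.

For the lower bound, let $\Pi$ be polynomial of order 2 with $\tau=\tau(\Pi)<\infty$, and let $D$ be given by Lemma 3. For a symmetric matrix $S$, write $D[S]=D\gamma$, where $\gamma\in\mathcal M$ has first moment zero and second moment $S$. Such a $\gamma$ exists, as a combination of the measures $\delta_u+\delta_{-u}-2\delta_0$. The measure $D[S]$ is well defined and linear in $S$, and $D[S](x_ix_j)=S_{ij}$.

Let $\varepsilon,\varepsilon'$ be independent and uniform on $\{\pm1\}^d$. Put $p_\pm=(\varepsilon\pm\varepsilon')/(2\sqrt d)\in B$ and
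$$\gamma_{\varepsilon,\varepsilon'}=\tfrac12(\delta_{p_+}+\delta_{-p_+}-\delta_{p_-}-\delta_{-p_-}).\tag{4}$$
Its norm is at most $|p_+-p_-|=1$. Its second moment is
$$\frac{\varepsilon\varepsilon'^\top+\varepsilon'\varepsilon^\top}{2d}=\frac1d\sum_{i,j}\varepsilon_i\varepsilon_j'S^{ij},\qquad S^{ij}=\tfrac12(e_ie_j^\top+e_je_i^\top).$$

We test against the Riesz products
$$f_\varepsilon(x)=R\operatorname{Im}\prod_{j=1}^d(1+\mathrm i\,\varepsilon_jx_j/R).$$
They satisfy $\mathbb E[\varepsilon_jf_\varepsilon(x)]=x_j$. On $B_R$ we have $|f_\varepsilon|\le\sqrt eR$ and $|\partial_jf_\varepsilon|\le\sqrt e$, so $f_\varepsilon f_{\varepsilon'}$ is $2eR\sqrt d$-Lipschitz there. Consequently
$$2eR\sqrt d\,\tau\ \ge\ \mathbb E\,(D\gamma_{\varepsilon,\varepsilon'})(f_\varepsilon f_{\varepsilon'})=\frac1d\sum_{i,j}D[S^{ij}](x_ix_j)=\frac{d+1}2.$$

Lemmas 2 and 3 hold for any ground norm. For $\ell_1$, the measure (4) has norm at most $\sqrt d$ and the test function is $2eR$-Lipschitz, which gives the same inequality. ∎

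In particular, the order $\sqrt d$ in Proposition 4 is optimal. Reading more features, for example learned ones, helps very little.

**Proposition 6.** *Every projection of order 2 with $l$ features and radius $R<\infty$ satisfies*
$$\tau(\Pi)\ge\frac1{28R}\sqrt{\frac d{\log(2l)}}.$$

*Proof.* See Appendix B. ∎

### 5.2 Three Moments

The Cauchy–Schwarz inequality bounds third moments in terms of second and fourth moments. We use it to show that a continuous projection must anticipate the fourth moments of many inputs that it cannot tell apart.

**Proposition 7.** *If $d\ge3$ and $R<\sqrt{(d+1)/2}$, no polynomial projection of order 3 and radius $R$ is continuous.*

*Proof.* Suppose $\Pi$ is continuous. Write $x=(y,z)\in\mathbb R^n\times\mathbb R$ with $n=d-1$. For an orthonormal basis $U=(u_1,\dots,u_n)$, let $\mu_U$ be uniform on the $2n$ points $(\pm u_i,0)$. Its moments of degree at most 3 do not depend on $U$. Hence $\nu=\Pi\mu_U$ does not depend on $U$ either.

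Let $Q_U(y)=\langle u_1,y\rangle^2-\langle u_2,y\rangle^2$. For $0<s<1$, let $\mu_{U,s}\in\mathcal P(B)$ be the image of $\mu_U$ under
$$(y,0)\mapsto\big(\sqrt{1-s^2}\,y,\ sQ_U(y)\big).$$
Since $zQ_U$ has degree 3, the measure $\nu_s=\Pi\mu_{U,s}$ satisfies
$$\nu_s(z^2)=2s^2/n,\qquad\nu_s(zQ_U)=2s(1-s^2)/n.$$
By Cauchy–Schwarz, $\nu_s(Q_U^2)\ge2(1-s^2)^2/n$. Letting $s\to0$ gives $\nu(Q_U^2)\ge2/n$ for every $U$.

For a Haar-distributed basis, $\mathbb E\,Q_U(y)^2=4|y|^4/(n(n+2))$. Also $\nu(|y|^4)\le R^2\nu(|y|^2)=R^2$. Averaging over $U$ yields
$$\frac2n\le\frac{4R^2}{n(n+2)},$$
that is, $R^2\ge(d+1)/2$. ∎

Within a logarithmic factor of this radius, the coefficient falls from infinity to an absolute constant.

**Proposition 8.** *If $C\sqrt d\log(2d)\le R<\infty$, then $\tau_3(d,R)\le1+C\sqrt d/R$.*

*Proof Sketch.* In an eigenbasis of $\Sigma$, we assign each entry of $T$ to the spectral band of the median of its three eigenvalues. Each band is realized by points $\sigma_1a+\sigma_2y+\sigma_1\sigma_2z$ with random signs. The resulting measure has second moment $U\preceq\Sigma$, and Proposition 4 supplies the remainder $\Sigma-U$. See Appendix C. ∎

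### 5.3 Four Moments

**Proposition 9.** *Let $\Pi$ have any finite number of features. Then $\tau(\Pi)=\infty$ in each of the following cases:*

1. *$\Pi$ has order at least 4, with any $d\ge1$ and $R\le\infty$;*
2. *$\Pi$ has order at least 2, with $d\ge2$ and $R=1$.*

*Proof.* Suppose $\tau(\Pi)<\infty$. The map $x\mapsto F(x)-F(0)$ is 1-Lipschitz into the finite-dimensional normed space $V/\ker N$, even if $F$ is discontinuous. It is therefore differentiable at almost every point of a smooth curve.

Use the curve $x(t)=te_1$, $|t|<1$, in case 1, and $x(t)=e_1\cos t+e_2\sin t$ in case 2. At a point $t$ of differentiability, put $a=x(t+s)$, $b=x(t-s)$, $\mu=\frac12(\delta_a+\delta_b)$ and $m=\frac12(a+b)$. Since $|m-x(t)|=O(s^2)$, we get $N(\mu(F)-F(m))=o(s)$. Lemma 2 gives
$$W_1(\Pi\mu,\Pi\delta_m)=o(s).$$

We have $\Pi\delta_m=\delta_m$, because the variance is zero. We claim that $\Pi\mu$ is supported on $\{a,b\}$. In case 1, it gives integral zero to $|x-a|^2|x-b|^2$. In case 2, its mean and covariance confine it to the line through $a$ and $b$, and $(\Pi\mu)(1-|x|^2)=0$ confines it to the unit sphere. The mean then fixes the weights, so $\Pi\mu=\mu$. But $W_1(\mu,\delta_m)\sim s$, a contradiction. ∎

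**Proposition 10.** *If $d\ge2$ and $k\ge4$, no polynomial projection of order $k$ is continuous, for any $R\le\infty$.*

*Proof.* Let $\mu$ have at most $k$ atoms $t_je_1$, with $|t_j|\le1/2$. For $0<s\le1$, move them to $t_je_1+st_j^2e_2$ to obtain $\mu_s$.

The quartic $(x_2-sx_1^2)^2+\sum_{i>2}x_i^2$ confines $\Pi\mu_s$ to a parabola. On that parabola, each power $x_1^j$ with $j\le2k$ equals a polynomial of degree at most $k$ in $(x_1,x_2)$. Hence $\Pi\mu_s$ gives integral zero to $\prod_j(x_1-t_j)^2$, and Lagrange interpolation determines its weights. Thus $\Pi\mu_s=\mu_s$. Continuity would imply $\Pi\mu=\mu$.

Now take equally spaced $t_0,\dots,t_{k+1}\in[-1/2,1/2]$. Form $2^{-k}\sum_j\binom{k+1}j\delta_{t_je_1}$, once over even $j$ and once over odd $j$. These are distinct probability measures with at most $k$ atoms each. They have the same moments up to degree $k$, so $\Pi$ cannot fix both. ∎

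Propositions 7 and 10 move every input atom by $O(s)$ and use only weak convergence of the outputs. They therefore hold for every Wasserstein distance $W_p$, $1\le p\le\infty$.

Collecting these propositions gives our main result.

**Theorem 11.** *There are absolute constants $c,C>0$ such that the following hold.*

| Order | Range | Optimal coefficient |
|---|---|---|
| $k=1$ | $R\ge1$ | $\tau_1=1$ |
| $k=2$ | $R=1$, $d\ge2$ | $\tau_2=\infty$ |
| $k=2$ | $2\le R<\infty$ | $c(1+\sqrt d/R)\le\tau_2\le1+C\sqrt d/R$ |
| $k=3$ | $R<\sqrt{(d+1)/2}$, $d\ge3$ | $\tau_3=\infty$ |
| $k=3$ | $C\sqrt d\log(2d)\le R<\infty$ | $1\le\tau_3\le1+C\sqrt d/R$ |
| $k\ge4$ | $R\le\infty$ | $\tau_k=\infty$ |

## 6 Applications

We now scale the representation space to $E=B$ and take $\ell(x)=\kappa x$, with $0<\kappa\le1$. In terms of a projection $\Pi$ of radius $R=1/\kappa$, the output $\mathbf A_\mu(q,\cdot)$ is $\Pi[\Psi_{G(q,\cdot)}(\mu)]$ dilated by $\kappa$.

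### 6.1 Dependence on the Context

Assume that $0<g_0\le G\le g_1$ and that $G$ is $K$-Lipschitz in each variable. Put $\Lambda=(g_1/g_0)(1+2K/g_0)$. For $G(x,y)=e^{\langle x,y\rangle}$, this is an absolute constant.

**Proposition 12.** *For every query $q$,*
$$\Lambda^{-1}\kappa\,\tau(\Pi)\le\tau\big(\mu\mapsto\mathbf A_\mu(q,\cdot)\big)\le\Lambda\kappa\,\tau(\Pi).$$
*If $\tau(\Pi)<\infty$, self-attention satisfies $\tau(\mathbf A)\le2\Lambda\kappa\,\tau(\Pi)$. If $G$ is constant, then $\tau(\mathbf A)=\kappa\,\tau(\Pi)$.*

*Proof.* Let $f$ be 1-Lipschitz. Subtract a constant so that $\nu(gf)=0$, which forces $|f|\le2$ on $B$. Then
$$\Psi_g(\mu)(f)-\Psi_g(\nu)(f)=\frac{(\mu-\nu)(gf)}{\mu(g)}\le\frac{\sup g+2\operatorname{Lip}(g)}{\inf g}\,W_1(\mu,\nu).$$
For $g=G(q,\cdot)$, both $\Psi_g$ and its inverse $\Psi_{1/g}$ are therefore $\Lambda$-Lipschitz bijections of $\mathcal P(B)$. This proves the first claim.

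The same centring gives $W_1(\Psi_{G(x,\cdot)}\mu,\Psi_{G(y,\cdot)}\mu)\le2K|x-y|/g_0$. Hence
$$W_1(\mathbf A_\mu(x,\cdot),\mathbf A_\nu(y,\cdot))\le\Lambda\kappa\,\tau(\Pi)\big(|x-y|+W_1(\mu,\nu)\big).$$
Integrating against an optimal coupling of $\mu$ and $\nu$ proves the second claim. For constant $G$, the map $\Psi_{G(q,\cdot)}$ is the identity, which proves the third. ∎

So no such potential can repair an irregular projection. The bound on mis-specified inputs in Section 6.1 of Vuckovic et al. (2020) has an analogue for two and three moments in the ranges where Theorem 11 gives a finite coefficient. For four moments it has no analogue valid for all input measures.

### 6.2 Networks of Unbounded Depth

Section 6.2 of Vuckovic et al. (2020) obtains a limit for weight-sharing networks when the contraction coefficient is below 1. For a constant potential, our bounds show which lookups allow a polynomial projection to meet this criterion.

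- For one moment, every $\kappa<1$ does.
- For two moments, $\kappa\le cd^{-1/4}$ suffices, and $\kappa\le Cd^{-1/4}$ is necessary.
- For three moments and $d\ge3$, $\kappa\le c/(\sqrt d\log(2d))$ suffices, and $\kappa\le\sqrt{2/(d+1)}$ is necessary.
- For four moments, no $\kappa>0$ does.

The sufficient conditions for two and three moments extend to every potential in Section 6.1, with $c$ depending on $\Lambda$.

## 7 Related Work

The problem connects the regularity of attention with the reconstruction of measures from moments.

Vuckovic et al. (2020, 2021) prove $\tau(\Pi)\le d$ for the Dirac projection. The improvement to 1 is standard, and we claim no novelty for it. Kim et al. (2021) and Castin et al. (2024) study the dependence of Lipschitz constants on sequence length and token size. Cole et al. (2026) and Baptista et al. (2026) treat inputs with unbounded support. These estimates concern heads that return a mean.

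The closest positive result is due to Gelbrich (1990): matching mean and covariance by a Gaussian is 1-Lipschitz for $W_2$. Section 3 shows that this fails for $W_1$. The operation $w\mapsto|w|^2\delta_{w/|w|}$ in our constructions is the one that defines the Scrooge, or GAP, ensemble of a density matrix (Jozsa et al., 1994; Goldstein et al., 2006). That ensemble is only Hölder continuous in the matrix; see Lemma S1 of arXiv:2612.22372 for the optimal exponent. Proposition 4 reaches Lipschitz continuity by applying the operation band by band.

Measures determined by finitely many moments are a classical subject (Curto and Fialkow, 2005), as are degeneracies of maximum-entropy closures (Hauck et al., 2008). Wu and Yang (2020) give Hölder bounds for recovering atomic measures from moments. Amir et al. (2023) use two merging atoms to show that a moment map with a point of differentiability is not bi-Lipschitz. Proposition 9 borrows their configuration. The additional step is Lemma 2, which turns the failure of a Lipschitz inverse into the failure of the composite $\mu\mapsto\nu_{\mu(F)}$.

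Averaging derivatives to linearize a Lipschitz lifting is a Banach space technique; see Godefroy and Kalton (2003). The truncation in Proposition 6 is in the spirit of the rank bounds of Figiel et al. (1988). Riesz products, trace duality and the Rademacher–Menshov argument are classical. To our knowledge, the two constructions, the optimal order for the covariance and the threshold for third moments are new.

## 8 Conclusion

The Lipschitz theory of the attention kernel extends to three moments and no further. Keeping the covariance costs $\Theta(1+\sqrt d/R)$, and keeping third moments becomes possible at radius $d^{1/2+o(1)}$.

Some quantitative gaps remain. Our bounds on the critical radius for three moments differ by a factor of order $\log(2d)$. For two moments, we have not determined the behaviour for $1<R<2$, the exact dependence on the number of features, or the exact order for the $\ell_1$ cost.

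## Appendix A: Proofs From Section 4

**Proof of Lemma 3.** The convex set $\mathcal K=\{\mu(F):\mu\in\mathcal P(B)\}$ has nonempty interior in its affine hull $F(0)+V$. For $f=\mu(F)$, write $\nu_f=\Pi\mu$. Lemma 2 gives $\|\nu_f-\nu_{f'}\|\le\tau N(f-f')$, so $f\mapsto\nu_f$ is continuous.

Choose a smooth probability density $p$ on the affine hull, compactly supported in the interior of $\mathcal K$. For $h=\gamma(F)$, define
$$D\gamma=-\int\nu_f\,\partial_hp(f)\,df.$$
This is linear and depends only on $\gamma(F)$. For continuous $\psi$ on $B_R$, a change of variables gives
$$(D\gamma)(\psi)=\lim_{s\to0}\int\frac{\nu_{f+sh}(\psi)-\nu_f(\psi)}s\,p(f)\,df.$$
Thus $D\gamma$ has mass zero, and $\|D\gamma\|\le\tau N(h)\le\tau\|\gamma\|$.

Let $P$ have degree at most $k$. If $\gamma_0\in\mathcal M$ is nonzero and $\gamma_0(F)=0$, its normalized positive and negative parts have the same projection. Hence $\gamma_0(P)=0$. Apply this to $\gamma_0=\mu'-\mu-s\gamma$, where $\mu(F)=f$ and $\mu'(F)=f+sh$. For $\psi=P$, the difference quotient above is then identically $\gamma(P)$. ∎

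## Appendix B: Proofs From Section 5.1

A **filter** is a Lipschitz function $\psi:[0,\infty)\to\mathbb R$ that is constant on $[0,1/2]$ and on $[4,\infty)$. Fix a smooth nondecreasing $h$ with $h=0$ on $[0,1]$ and $h=1$ on $[2,\infty)$. We use only the five filters
$$h,\qquad q=1-h,\qquad b(s)=sh'(s),\qquad\chi(s)=h(2s),\qquad\varphi(s)=h(2s)-h(s/2).$$
They satisfy $\chi h=h$ and $\varphi b=b$. Both $b$ and $\varphi$ vanish outside $[1/2,4]$.

For $\Sigma,\tilde\Sigma\succeq0$, write $\psi_t=\psi(\Sigma/t)$ and $\tilde\psi_t=\psi(\tilde\Sigma/t)$. All integrals in $t$ are over $(0,\infty)$. Let $n_t$ count the eigenvalues of the two matrices in $[t/2,4t]$, with multiplicity. Then
$$n_t\le2d,\qquad\int n_t\,\frac{dt}t\le2d\log8.\tag{5}$$

**Lemma 13.** *Each of the five filters satisfies $\|\psi_t-\tilde\psi_t\|_F\le C\|\Sigma-\tilde\Sigma\|_F/t$ and*
$$\int\Big(t^2\|\psi_t-\tilde\psi_t\|_F^2+t\,\|\Sigma^{1/2}(\psi_t-\tilde\psi_t)\|_F^2\Big)\frac{dt}t\le C\|\Sigma-\tilde\Sigma\|_F^2.$$

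*Proof.* Let $(\lambda,u)$ and $(\tilde\lambda,\tilde u)$ be eigenpairs of the two matrices, and set $\delta(t)=\psi(\lambda/t)-\psi(\tilde\lambda/t)$. Then
$$u^\top(\psi_t-\tilde\psi_t)\tilde u=\delta(t)\langle u,\tilde u\rangle,\qquad u^\top(\Sigma-\tilde\Sigma)\tilde u=(\lambda-\tilde\lambda)\langle u,\tilde u\rangle.$$
Summing squares over the two eigenbases reduces both claims to scalar inequalities. The first is the Lipschitz property of $\psi$.

For the second, we may assume $M=\max(\lambda,\tilde\lambda)>0$. We have $\delta(t)=0$ for $t\ge2M$. We claim that $|\delta(t)|\le C|\lambda-\tilde\lambda|/M$ for all $t$. If the smaller eigenvalue is at most $M/2$, this follows from boundedness of $\psi$. Otherwise $\delta(t)=0$ unless $t>M/8$, and it follows from the Lipschitz property. Therefore
$$\int(t^2+t\lambda)\,\delta(t)^2\frac{dt}t\le C\frac{|\lambda-\tilde\lambda|^2}{M^2}\int_0^{2M}(t+M)\,dt\le C|\lambda-\tilde\lambda|^2.\qquad∎$$

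**Lemma 14.** *Let $g$ be $K$-Lipschitz and bounded by $K$ on the unit sphere of a Euclidean space. Put $\hat g(w)=|w|^2g(w/|w|)$ and $\hat g(0)=0$. Then*
$$|\hat g(w)-\hat g(\tilde w)|\le2K(|w|+|\tilde w|)\,|w-\tilde w|.$$

*Proof.* The case of a zero vector is immediate, so assume $0<|\tilde w|\le|w|$. Since projection onto the unit ball is 1-Lipschitz, $\big|w/|w|-\tilde w/|\tilde w|\big|\le|w-\tilde w|/|\tilde w|$. The difference is thus at most $K(|w|^2-|\tilde w|^2)+K|\tilde w||w-\tilde w|$. ∎

**Proof of Proposition 4.** Let $c_\varphi=\int_0^\infty\varphi(s)^2s^{-2}ds$, so that $\int t\varphi_t^2\,\frac{dt}t=c_\varphi\Sigma$. Let $\xi$ be uniform on the sphere of radius $\sqrt d$, so that $\mathbb E\xi\xi^\top=I$. Define
$$Y_t=\sqrt{t/c_\varphi}\;\varphi_t\xi,\qquad\alpha_\Sigma=\int\mathbb E\big[|Y_t|^2\delta_{Y_t/|Y_t|}\big]\frac{dt}t,$$
where $Y_t=0$ contributes nothing. This measure is symmetric and has second moment $\Sigma$.

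Use the same $\xi$ for both matrices. We have $\mathbb E(|Y_t|^2+|\tilde Y_t|^2)\le Ctn_t$. By Lemma 14 and Cauchy–Schwarz,
$$\|\alpha_\Sigma-\alpha_{\tilde\Sigma}\|\le2\int\mathbb E\big[(|Y_t|+|\tilde Y_t|)|Y_t-\tilde Y_t|\big]\frac{dt}t\le C\int\sqrt{n_t}\;t\|\varphi_t-\tilde\varphi_t\|_F\,\frac{dt}t.$$
Cauchy–Schwarz in $t$, together with (5) and Lemma 13, bounds this by $C\sqrt d\,\|\Sigma-\tilde\Sigma\|_F$. ∎

**Proof of Proposition 6.** We may assume $\tau R\le\sqrt d$. Let $D$ be given by Lemma 3. It preserves first moments, so $l\ge d$.

Use the measures (4), and put $u=\varepsilon/\sqrt d$, $v=\varepsilon'/\sqrt d$ and $P(x)=\langle u,x\rangle\langle v,x\rangle$. Then
$$(D\gamma_{\varepsilon,\varepsilon'})(P)=\tfrac12(1+\langle u,v\rangle^2)\ge\tfrac12.$$
Let $\theta=1/(8\tau)$, and obtain $P^\theta$ from $P$ by clipping each of its two factors to $[-\theta,\theta]$. This function is $2\theta$-Lipschitz, so
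$$(D\gamma_{\varepsilon,\varepsilon'})(P-P^\theta)\ge\tfrac14.$$

Among the finitely many measures $D\gamma_{\varepsilon,\varepsilon'}$, choose a basis $D_1,\dots,D_p$ of their span with maximal absolute determinant in some fixed coordinates. Then $p\le l$ and $\|D_j\|\le\tau$. By Cramer's rule, $D\gamma_{\varepsilon,\varepsilon'}=\sum_jc_j(\varepsilon,\varepsilon')D_j$ with $|c_j|\le1$. Averaging over the signs gives
$$\tfrac14\le\sum_jD_j\big(\mathbb E[c_j(P-P^\theta)]\big)\le l\tau\operatorname*{ess\,sup}_{x\in B_R}\mathbb E|\nabla(P-P^\theta)(x)|.$$

The gradient has norm at most $4R$, and vanishes if $|\langle u,x\rangle|<\theta$ and $|\langle v,x\rangle|<\theta$. By Hoeffding's inequality, the complementary event has probability at most $4e^{-d\theta^2/(2R^2)}$. Hence
$$\exp\Big(\frac d{128\tau^2R^2}\Big)\le64\,l\tau R\le64\,l^{3/2}\le(2l)^6.$$
The claim follows because $6\cdot128<28^2$. ∎

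## Appendix C: Proofs From Section 5.2

We regard $T$ as a trilinear form. For matrices $A_1,A_2,A_3$, the tensor $T(A_1,A_2,A_3)$ is the form $(u,v,w)\mapsto T(A_1u,A_2v,A_3w)$. A vector counts as a matrix with one column.

**Lemma 15.** *We have*
$$\|T(A_1,A_2,A_3)\|_F\le2\|A_1\|_{op}\|\Sigma^{1/2}A_2\|_{op}\|\Sigma^{1/2}A_3\|_F,$$
*and the roles of the three matrices may be permuted.*

*Proof.* By summing squares over columns, it suffices to treat a single column $A_3=w$. For any matrix $M$ with $\|M\|_F=1$,
$$\langle M,T(A_1,A_2,w)\rangle=\mathbb E\big[X^\top A_1MA_2^\top X\,\langle X,w\rangle\big]\le2\|A_1\|_{op}\big(\mathbb E|MA_2^\top X|^2\big)^{1/2}|\Sigma^{1/2}w|.$$
The middle factor equals $\|MA_2^\top\Sigma^{1/2}\|_F\le\|\Sigma^{1/2}A_2\|_{op}$. The last assertion follows from the symmetry of $T$. ∎

Let $\xi,\zeta$ be independent and uniform on the sphere of radius $\sqrt d$. For a random vector, write $\|Z\|_4=(\mathbb E|Z|^4)^{1/4}$. For a matrix $A$ and a 3-tensor $S$,
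$$\mathbb E|A\xi|^4\le3\|A\|_F^4,\qquad\mathbb E|S(\zeta,\xi,\cdot)|^4\le9\|S\|_F^4.\tag{6}$$
The first bound follows from $\mathbb E|A\xi|^4=\frac d{d+2}(\|A\|_F^4+2\|A^\top A\|_F^2)$. The second follows by applying the first twice.

**Proof of Proposition 8.** We keep the notation of Appendix B. Let $r=(R-1)/3$ and $J=\lfloor\log_2d\rfloor+1$. Let $\eta\in(0,1]$ be an absolute constant, to be fixed in Step 3. We assume
$$\theta:=\frac{\sqrt d}{\eta^2r}\le\frac1J.$$
This holds for $R\ge C\sqrt d\log(2d)$, and it implies $r\ge1$.

*Step 1: splitting the third moment.* Put $T_t=T(h_t,b_t,q_t)$, and let $\operatorname{Sym}$ denote the average over the six permutations of the slots. We claim that
$$T=6\operatorname{Sym}\int T_t\,\frac{dt}t.\tag{7}$$
Work in an eigenbasis of $\Sigma$. Entries involving $\ker\Sigma$ vanish on both sides. For three positive eigenvalues $\lambda_1,\lambda_2,\lambda_3$, put $H_i=h(\lambda_i/t)$ and
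$$p(t)=H_1H_2+H_1H_3+H_2H_3-2H_1H_2H_3.$$
Then $p(0+)=1$, $p(\infty)=0$, and
$$-tp'(t)=\sum_{(i,j,k)}h(\lambda_i/t)\,b(\lambda_j/t)\,q(\lambda_k/t),$$
where the sum runs over the permutations of $(1,2,3)$. Integrating against $dt/t$ proves (7).

*Step 2: a measure with this third moment.* Define
$$a_t=\frac{\chi_t\zeta}{\sqrt d},\qquad Y_t=\eta\sqrt t\,\varphi_t\xi,\qquad Z_t=\frac{\eta\theta}{\sqrt t}\,T_t(\zeta,\xi,\cdot),\qquad w_t=(Y_t,Z_t)\in\mathbb R^{2d}.$$
Then $|a_t|\le1$. Since $\chi h=h$ and $\varphi b=b$, we have $\mathbb E[a_t\otimes Y_t\otimes Z_t]=T_t/r$. With further independent uniform signs $\sigma_1,\sigma_2$, set
$$u_t=\sigma_1a_t+\frac{\sigma_2Y_t+\sigma_1\sigma_2Z_t}{|w_t|},\qquad\beta=\int\mathbb E\big[|w_t|^2\delta_{u_t}\big]\frac{dt}t.$$
Again $w_t=0$ contributes nothing. The vector $w_t$ vanishes for $t$ outside a compact subset of $(0,\infty)$, so $\beta$ is finite. It is supported in $B_3$.

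Averaging over the signs and using (7), we find $\beta(u)=0$, $\beta(u^{\otimes3})=T/r$, and
$$U:=\beta(uu^\top)=\int\mathbb E\big[|w_t|^2a_ta_t^\top+Y_tY_t^\top+Z_tZ_t^\top\big]\frac{dt}t.\tag{8}$$
The mass of $\beta$ is at most $\operatorname{tr}U$.

Since $\|\Sigma^{1/2}q_t\|_{op}\le\sqrt{2t}$ and $\|\Sigma^{1/2}b_t\|_F\le C\sqrt{tn_t}$, Lemma 15 gives $\|T_t\|_F\le Ct\sqrt{n_t}$. By (6) and $\theta\le1$,
$$\|w_t\|_4\le C\eta\sqrt{tn_t}.\tag{9}$$

*Step 3: $U\preceq\Sigma$.* Fix $v\in\mathbb R^d$ and consider the three terms of (8). The constants in this step do not depend on $\eta$.

By (5), (6) and (9),
$$\mathbb E\big[|w_t|^2\langle a_t,v\rangle^2\big]\le C\eta^2t\,|\chi_tv|^2.$$
Since $\int\chi(\lambda/t)^2dt\le2\lambda$, the first term contributes at most $C\eta^2v^\top\Sigma v$. The second contributes exactly $c_\varphi\eta^2v^\top\Sigma v$.

For the third, take an eigenbasis $e_1,\dots,e_d$ with $\lambda_1\le\dots\le\lambda_d$. Write $v_I$ for the restriction of $v$ to the coordinates in $I$. For $\lambda_j>0$, put $S_jv=\lambda_j^{-1/2}T(\cdot,e_j,v)$; sums over $j$ below run over these indices. Lemma 15, with $A_1=I$ and $A_2$ the pseudoinverse of $\Sigma^{1/2}$, gives
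$$\sum_j|S_jv|^2\le4v^\top\Sigma v\quad\text{for every }v.\tag{10}$$
Because $q$ is nonincreasing with values in $[0,1]$, the vector $q_tv$ is a convex combination of the vectors $v_{[1,p]}$, $0\le p\le d$. Hence
$$\begin{aligned}\int\mathbb E\langle Z_t,v\rangle^2\frac{dt}t&\le\eta^2\theta^2\sum_j\int\frac{\lambda_j}t\,b(\lambda_j/t)^2\,|S_jq_tv|^2\frac{dt}t\\&\le C\eta^2\theta^2\sum_j\max_p|S_jv_{[1,p]}|^2.\end{aligned}$$

Each interval $[1,p]$ is a disjoint union of at most $J$ dyadic intervals, with lengths in $\{1,2,\dots,2^{J-1}\}$. The maximum is therefore at most $J\sum_I|S_jv_I|^2$, where $I$ runs over the dyadic intervals in $[1,d]$. Each coordinate belongs to at most $J$ of them. Applying (10) to every $v_I$ gives
$$\sum_j\max_p|S_jv_{[1,p]}|^2\le4J^2v^\top\Sigma v.$$
Since $\theta J\le1$, we have shown $U\preceq C\eta^2\Sigma$. Fix $\eta$ so that $C\eta^2\le1$.

We can now define
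$$\alpha=\beta+\alpha_{\Sigma-U},\qquad\Pi\mu=\nu(m,\alpha).$$
The measure $\alpha$ has mass at most $\operatorname{tr}\Sigma\le1$, and its first three moments are $0$, $\Sigma$ and $T/r$. By (1), $\Pi\mu$ is supported in $B_{1+3r}=B_R$ and matches $\mu$ up to degree 3. It depends only on $(m,\Sigma,T)$. Thus $\Pi$ is a polynomial projection of order 3.

*Step 4: stability of $\beta$.* Take two inputs, use the same random variables for both, and put $\Delta=\|\Sigma-\tilde\Sigma\|_F+\|T-\tilde T\|_F$. We telescope in the following order:
$$\begin{aligned}T_t-\tilde T_t={}&T(h_t-\tilde h_t,b_t,q_t)+T(\tilde h_t,b_t-\tilde b_t,q_t)\\&+(T-\tilde T)(\tilde h_t,\tilde b_t,q_t)+\tilde T(\tilde h_t,\tilde b_t,q_t-\tilde q_t).\end{aligned}$$
Both $\|\Sigma^{1/2}q_t\|_{op}$ and $\|\tilde\Sigma^{1/2}\tilde b_t\|_{op}$ are at most $C\sqrt t$. By Lemma 15, the first, second and fourth terms have norms at most $C\sqrt t$ times, respectively,
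$$\|\Sigma^{1/2}(h_t-\tilde h_t)\|_F,\qquad\|\Sigma^{1/2}(b_t-\tilde b_t)\|_F,\qquad\|\tilde\Sigma^{1/2}(q_t-\tilde q_t)\|_F.$$
The third term has norm at most $\|(T-\tilde T)(I,\tilde b_t,I)\|_F$, and $\int\tilde b_t^2\,\frac{dt}t\preceq CI$. Lemma 13 now yields
$$\int\omega_t^2\,\frac{dt}t\le C\Delta^2,\qquad\text{where }\ \omega_t=\|T_t-\tilde T_t\|_F+t\|\varphi_t-\tilde\varphi_t\|_F.\tag{11}$$

By (6) and Lemma 13, $\|w_t-\tilde w_t\|_4\le C\omega_t/\sqrt t$ and $\|a_t-\tilde a_t\|_4\le C\Delta/(t\sqrt d)$. Combining these bounds with (5), (9) and (11) gives
$$\begin{aligned}\mathcal I&:=\int\Big[(\|w_t\|_4+\|\tilde w_t\|_4)\|w_t-\tilde w_t\|_4+\|\tilde w_t\|_4^2\|a_t-\tilde a_t\|_4\Big]\frac{dt}t\\&\le C\int\Big[\sqrt{n_t}\,\omega_t+\frac{n_t\Delta}{\sqrt d}\Big]\frac{dt}t\le C\sqrt d\,\Delta.\end{aligned}\tag{12}$$

Let $f$ be 1-Lipschitz with $f(0)=0$. Apply Lemma 14, with $K=3$, to $g(y,z)=f(\sigma_1a_t+\sigma_2y+\sigma_1\sigma_2z)$, and then replace $a_t$ by $\tilde a_t$. This gives
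$$\big||w_t|^2f(u_t)-|\tilde w_t|^2f(\tilde u_t)\big|\le6(|w_t|+|\tilde w_t|)|w_t-\tilde w_t|+|\tilde w_t|^2|a_t-\tilde a_t|.$$
Hence $\|\beta-\tilde\beta\|\le6\,\mathcal I\le C\sqrt d\,\Delta$.

*Step 5: stability of $U$.* We show that $\|U-\tilde U\|_F\le C\Delta$. Test the three terms of (8) against a symmetric matrix $M$ with $\|M\|_F=1$.

For the first term, the difference of the integrands is
$$\mathbb E\big[(|w_t|^2-|\tilde w_t|^2)\,a_t^\top Ma_t+|\tilde w_t|^2(a_t-\tilde a_t)^\top M(a_t+\tilde a_t)\big].$$
We have $|a_t|\le1$, and $\|Ma_t\|_4+\|M\tilde a_t\|_4\le C/\sqrt d$ by (6). Hölder's inequality and (12) bound the integral by $C\,\mathcal I/\sqrt d\le C\Delta$.

For the second term, the difference of the integrals is $c_\varphi\eta^2\langle M,\Sigma-\tilde\Sigma\rangle$, which is at most $C\Delta$.

For the third term, the difference of the integrands is $\mathbb E[(Z_t-\tilde Z_t)^\top M(Z_t+\tilde Z_t)]$. Lemma 15 gives
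$$\mathbb E|MZ_t|^2\le t^{-1}\|T(h_t,b_t,q_tM)\|_F^2\le C\|\Sigma^{1/2}q_tM\|_F^2.$$
The difference is therefore at most
$$C\,\omega_t\,t^{-1/2}\big(\|\Sigma^{1/2}q_tM\|_F+\|\tilde\Sigma^{1/2}\tilde q_tM\|_F\big).$$
For every $\lambda\ge0$ we have $\int(\lambda/t)\,q(\lambda/t)^2\,\frac{dt}t\le2$. Thus $\int t^{-1}\|\Sigma^{1/2}q_tM\|_F^2\,\frac{dt}t\le2$, and likewise for $\tilde\Sigma$. Cauchy–Schwarz and (11) bound the integral of the difference by $C\Delta$.

*Step 6: conclusion.* Steps 4 and 5 and Proposition 4 give
$$\|\alpha-\tilde\alpha\|\le\|\beta-\tilde\beta\|+C\sqrt d\,\|(\Sigma-U)-(\tilde\Sigma-\tilde U)\|_F\le C\sqrt d\,\Delta.$$
By (2) and (3), $\tau(\Pi)\le1+C\sqrt d/r$. Since $r\ge1$, we have $R=1+3r\le4r$, which completes the proof. ∎
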